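\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{\bf Efficient Agnostic Learning from Revealed Preferences\\ with Arbitrary Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of predicting what a consumer will buy from her past purchases, when nothing is assumed about her utility beyond local nonsatiation. \citet{BV} proved that this class is not PAC learnable, and the efficient algorithms that followed apply to restricted families, such as linear or separable utilities.

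We show that no such restriction is needed once prices and income have a bounded density. For $d$ goods and a numeraire, we give a polynomial-time agnostic learner with sample complexity $O(\varepsilon^{-(d+2)})$. The same algorithm has regret $O(n^{(d+1)/(d+2)})$ when the densities are chosen adaptively and the purchases adversarially. For a fixed dimension and density bound, both guarantees are optimal up to a constant factor, even for noiseless data and unlimited computation. The proof adapts the method of average smoothness. Rational demand may be discontinuous, but its slope along surfaces of constant utility is bounded on average, and this average controls a family of brackets over which one can optimize efficiently.
\end{abstract}

\section{Introduction}

A basic premise of consumer theory is that choices reveal preferences, and hence constrain future choices \citep{Sam,Afr,Var}. \citet{BV} cast this premise as a learning problem. Budgets, consisting of prices and an income, are drawn at random. The learner sees the bundle that a utility maximizer buys at each of them, and must predict the bundle bought at a fresh budget. Their main result is negative: the demand functions of monotone concave utilities have infinite fat-shattering dimension, so no sample size suffices for all distributions.

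The positive results in this line of work restrict the consumer. \citet{BV} gave sample bounds for demand that is Lipschitz in income. \citet{ZR} gave efficient algorithms for linear utilities, and for separable concave utilities with bounded second derivative. \citet{BDMUV} obtained tight bounds for linear utilities and treated several other parametric families, and \citet{ACDKR} studied linear utilities online. For nonparametric preferences satisfying a Lipschitz condition, \citet{MC} and \citet{KMP} proved convergence, without a rate, as the observed budgets become dense.

These works leave open whether \emph{all} utilities can be learned efficiently, and from noisy data, if one restricts the distribution of budgets instead. There are two obstacles. Statistically, the general guarantees for distributions of bounded density \citep{HRS21,BDGR} are stated through the VC or fat-shattering dimension, and give nothing here. Computationally, Afriat's construction applies only to data that are exactly consistent with utility maximization. Deleting the fewest observations to restore consistency is NP-hard already for three goods \citep{BoV}.

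We approach both obstacles with an idea from nonparametric regression. \citet{AGK} and \citet{KHK} showed that a function can be learned when only the \emph{average} of its local slope is bounded. \citet{HKK} made this approach agnostic and efficient. They control deviations through brackets, and they replace the search over functions by a linear program in which the local slopes are variables and only their average is constrained. In that setting average smoothness is an assumption. We show that an anisotropic version of it follows from utility maximization, and design a learner around it.

\subsection{Our Contributions.}

\begin{itemize}
\item \textbf{Efficient agnostic and online learning (Theorems~\ref{thm:online} and~\ref{thm:batch}).}
We give a polynomial-time algorithm that competes with every utility maximizer. If the budgets have density at most $\kappa$, it reaches excess risk $\varepsilon$ from $O(\kappa^{d+1}\varepsilon^{-(d+2)})$ examples. Against an adaptive adversary its regret is $O((\kappa n)^{(d+1)/(d+2)})$.

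\item \textbf{Uniform convergence and optimality (Theorems~\ref{thm:uc} and~\ref{thm:lower}).}
The same number of examples gives uniform convergence over all rational demand functions. We prove lower bounds that match the dependence on $\varepsilon$ and on $n$, with no logarithmic gap. They also show that a polynomial dependence on $\kappa$ is necessary, although we determine its exponent only up to a factor of two.
\end{itemize}

\section{Preliminaries}

\paragraph{Setting.}
There are $d\geq1$ goods and an additional numeraire good of price $1$. A \emph{budget} is a pair $z=(p,w)\in\Omega:=[1,2]^d\times[1,2]$ of prices and income. A bundle $x\in\R_+^{d+1}$ is affordable at $z$ if $(p,1)\cdot x\leq w$. A utility $U:\R_+^{d+1}\to\R$ is \emph{locally nonsatiated} if every neighborhood of every bundle contains a bundle of higher utility. This holds, for example, for every strictly increasing $U$.

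Let $\Fcal$ be the class of \emph{rational demand functions}. These are the Borel maps $f:\Omega\to[0,2]^d$ for which there is a locally nonsatiated $U$ such that, at every $z$, the vector $f(z)$ lists the first $d$ coordinates of an affordable bundle of maximal utility. We assume neither continuity nor concavity of $U$, and ties may be broken arbitrarily.

For a distribution $\Dcal$ over $\Omega\times[0,2]^d$ and a sample $S=(z_t,y_t)_{t=1}^n\sim\Dcal^n$, let
\[
L_\Dcal(f):=\E_{(z,y)\sim\Dcal}\|f(z)-y\|_1~,\qquad
L_S(f):=\frac1n\sum_{t=1}^n\|f(z_t)-y_t\|_1~.
\]
The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $d$. We write $\be_1,\dots,\be_d$ for the standard basis, $\one$ for the all-ones vector, and $\int\phi$ for the Lebesgue integral of $\phi$ over $\Omega$.

\paragraph{Smoothed budgets.}
For $\kappa\geq1$, a distribution over $\Omega$ is \emph{$\kappa$-smooth} if it has density at most $\kappa$. No lower bound on the density is required. We call $\Dcal$ $\kappa$-smooth if its marginal over $\Omega$ is.

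In the online model \citep{RST,HRS20}, a \emph{$\kappa$-smooth adversary} draws $z_t$ in round $t$ from a $\kappa$-smooth distribution that may depend on the entire past. The learner then predicts $\widehat y_t$, and the adversary reveals an arbitrary $y_t\in[0,2]^d$. The regret is
\[
\Reg_n:=\sum_{t=1}^n\|\widehat y_t-y_t\|_1-\inf_{f\in\Fcal}\sum_{t=1}^n\|f(z_t)-y_t\|_1~.
\]

\paragraph{Bracketing.}
For $F:\Omega\to\R^d$ and $M:\Omega\to\R_+$, the \emph{bracket} with center $F$ and width $M$ is the set of functions $f$ with $\|f(z)-F(z)\|_1\leq M(z)$ for every $z$. Since this bound is pointwise, it applies to the population, to a sample and to an adaptively chosen sequence alike.

\subsection{Average smoothness of demand.}

We describe a consumer through her expenditure functions, which give the income needed to reach a fixed utility level as a function of the prices. The next lemma collects their classical properties \citep{McK} in the form that we need. Let $K:=[\frac12,\frac52]^d$.

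\begin{lemma}\label{lem:path}
For every $f\in\Fcal$ there are concave functions $E_\tau:K\to[0,5]$, $\tau\in[0,1]$, each $10$-Lipschitz in the $\ell_1$ norm, such that:
\begin{itemize}
\item The map $\tau\mapsto E_\tau$ is continuous and pointwise nondecreasing, with $E_0\equiv0$ and $E_1\equiv5$.
\item For every $z=(p,w)\in\Omega$ there is a $\tau$ such that $E_\tau(p)=w$ and $f(z)$ is a supergradient of $E_\tau$ at $p$.
\end{itemize}
\end{lemma}

We fix one such family for each $f$. For $0<r\leq\frac1{48d}$, put $R:=12dr$ and $G_r:=r\Z^d\cap[\frac34,\frac94]^d$. Define the \emph{local slope} at scale $r$, level $\tau$ and prices $v\in G_r$ by
\[
\Lambda^r_\tau(v):=\frac1{r^2}\sum_{l=1}^d\big(2E_\tau(v)-E_\tau(v+R\be_l)-E_\tau(v-R\be_l)\big)\geq0~.
\]
It measures how quickly demand responds to prices when income is adjusted to hold utility fixed. The Lipschitz property gives $\Lambda^r_\tau(v)\lesssim1/r$, and this order is attained near a kink of $E_\tau$. However, its average over prices $v$ and incomes $w=E_\tau(v)$ is bounded.

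\begin{theorem}\label{thm:avg}
For every $f\in\Fcal$ and $0<r\leq\frac1{48d}$,
\[
r^d\sum_{v\in G_r}\int_{\tau=0}^1\Lambda_\tau^r(v)\,dE_\tau(v)\lesssim1~.
\]
\end{theorem}

\begin{remark}[Isotropic smoothness]
The direction in which the slope is measured matters. In Section~\ref{sec:lower} we construct, for every small $\alpha$, a demand that changes by order $\alpha$ when income changes by order $\alpha^2$, on a constant fraction of $\Omega$. Hence the average $\beta$-H\"older slope used by \citet{HKK} is unbounded over $\Fcal$ for every $\beta>\frac12$. For $\beta\leq\frac12$, their sample bound on $\Omega$ is of order at least $\varepsilon^{-(2d+4)}$, which is the square of the optimal one.
\end{remark}

\section{Generalization bounds}

We begin with the statistical question. Although $\Fcal$ has infinite fat-shattering dimension, empirical risks converge uniformly over it under every smooth distribution.

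\begin{theorem}\label{thm:uc}
If $\Dcal$ is $\kappa$-smooth, then with probability at least $1-\delta$ over $S\sim\Dcal^n$,
\[
\sup_{f\in\Fcal}|L_\Dcal(f)-L_S(f)|\lesssim\left(\frac{\kappa^{d+1}}{n}\right)^{1/(d+2)}+\sqrt{\frac{\log(2/\delta)}{n}}~.
\]
\end{theorem}

\begin{remark}[Afriat's construction generalizes]
Suppose that the data are noiseless. The utility that \citet{Afr} fits to them has one linear piece per observation, so a bound based on description length says nothing about it. Still, any Borel selection of its demand has $L_S=0$ after ties are rebroken at the $n$ sample points, and this does not change $L_\Dcal$. Its risk is therefore bounded by the right-hand side of Theorem~\ref{thm:uc}.
\end{remark}

The next theorem shows that no learner improves on this dependence on $n$. Letting $\kappa\to\infty$ recovers the impossibility of distribution-free learning.

\begin{theorem}\label{thm:lower}
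There is a $c=c(d)>0$ such that for every $\kappa\geq1$ there is a $\kappa$-smooth distribution $\mu$ with the following properties. Let the budgets be i.i.d.\ from $\mu$, and let $y_t=f(z_t)$.
\begin{itemize}
\item If $\varepsilon\leq c$ and $n\leq c\,\kappa^{(d+1)/2}\varepsilon^{-(d+2)}$, then for every learner there is an $f\in\Fcal$ on which its output has risk greater than $\varepsilon$ with probability at least $\frac12$.
\item For every online learner and every $n$ there is an $f\in\Fcal$ on which
$\E\,\Reg_n\geq c\min\{n,(\sqrt\kappa\,n)^{(d+1)/(d+2)}\}$.
\end{itemize}
In both cases $f$ is the demand of a concave, strictly increasing utility.
\end{theorem}

\section{Efficient agnostic learning algorithm}

Theorem~\ref{thm:uc} justifies empirical risk minimization, but $\Fcal$ is not convex and the theorem suggests no way to search it. Our main result is an efficient learner that attains the same rate. It does so even in the online model, where prices may react to earlier purchases.

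\begin{theorem}\label{thm:online}
There is a deterministic algorithm that, given $n$ and $\kappa$, runs in time polynomial in $n$ and satisfies
\[
\Reg_n\lesssim(\kappa n)^{(d+1)/(d+2)}+\log(2/\delta)
\]
with probability at least $1-\delta$, for every $\delta\in(0,1)$ and every $\kappa$-smooth adversary.
\end{theorem}

\begin{theorem}\label{thm:batch}
There is a polynomial-time algorithm with the following guarantee. For every $\kappa$-smooth $\Dcal$ and $\varepsilon,\delta\in(0,1)$, given $\kappa$ and a sample of size $n\geq n_0$, where
\[
n_0=O\left(\frac{\kappa^{d+1}}{\varepsilon^{d+2}}+\frac{\log(2/\delta)}{\varepsilon^2}\right),
\]
it returns a hypothesis $h$ such that $L_\Dcal(h)\leq\inf_{f\in\Fcal}L_\Dcal(f)+\varepsilon$ with probability at least $1-\delta$. The hypothesis can be evaluated at any budget in polynomial time.
\end{theorem}

\begin{remark}[Computational complexity]
We count arithmetic operations, including exponentials. The degree of the polynomial is an absolute constant, which we have not tried to optimize, and only its leading coefficient depends on $d$. The hypothesis is improper, in that it need not belong to $\Fcal$. If $\kappa$ is unknown, running the algorithm with the value $1$ gives expected regret $O(\kappa\,n^{(d+1)/(d+2)})$ by the same proof.
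\end{remark}

\begin{remark}[Populations and other losses]
The proof bounds the linearized regret $\sum_t\xi_t\cdot(h_t(z_t)-f(z_t))$ for arbitrary $\xi_t\in[-1,1]^d$. Both theorems therefore hold with $\Fcal$ replaced by its convex hull, that is, against the mean demand of any finite population of consumers facing a common budget. Taking $\xi_t$ to be a normalized subgradient gives the same regret, for the unclipped predictions, under any convex Lipschitz loss. One example is the loss that also charges the error in the numeraire.
\end{remark}

We now outline the proof of Theorem~\ref{thm:online}, which appears in Section~\ref{sec:online}. On each cube of prices with side $r$, we replace every $E_\tau$ by an affine interpolant, rounded to precision $r^2$. Interpolation and rounding preserve order, so as $\tau$ grows the interpolants trace a monotone path in a finite lattice. Their gradients form the center of a bracket that contains $f$. The width of this bracket, and the change in its center between scales $2r$ and $r$, are sums of local terms along the path. Each term is governed by the local slope, so Theorem~\ref{thm:avg} bounds their total size.

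Following \citet{HKK}, we let the learner choose the local slopes and charge it only for their sum. We also drop the requirement that the paths of different cubes come from one utility. The problem then splits into independent problems over paths, each of which is solved by dynamic programming. To avoid logarithmic losses, we sort the pieces of each path by the magnitude of their slope and use a separate learning rate for each magnitude.

The remaining ingredients are adapted from online learning. These are brackets for smoothed adversaries \citep{HRS20}, simultaneous learning of the increments of a chaining decomposition \citep{GG}, second-order weight updates \citep{CMS}, and multiplicative weights over paths \citep{TW}.

\section{Proofs}

\subsection{Proofs of Lemma~\ref{lem:path} and Theorem~\ref{thm:avg}}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Let $x(z)$ be the bundle chosen at $z=(p,w)$. For $q\in\R^d_+$ define
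\[
E^z(q):=\inf\{(q,1)\cdot x~:~U(x)\geq U(x(z))\}~.
\]
Each $E^z$ is concave, nonnegative and nondecreasing. Any two of them are pointwise comparable, because the feasible sets are nested.

By local nonsatiation, a bundle with $U(x)\geq U(x(z))$ costs at least $w$ at prices $p$. Otherwise some affordable bundle near it would be better than $x(z)$. Hence $E^z(p)=(p,1)\cdot x(z)=w$, and
\[
E^z(q)\leq(q,1)\cdot x(z)=w+f(z)\cdot(q-p)~.
\]
Thus $f(z)$ is a supergradient at $p$. For $q\in K$ we have $(q,1)\leq\frac52(p,1)$, so $E^z\leq5$ on $K$. By concavity and nonnegativity, the slope of $E^z$ in coordinate $l$ is at most $E^z(q)/q_l\leq10$.

Add the constants $0$ and $5$ to $\{E^z\}$ and take the closure in $C(K)$. The result is totally ordered, and it is compact by the Arzel\`a--Ascoli theorem. Index each member by one fifth of its mean over $K$. This index is continuous and strictly increasing, so its range is a closed subset of $[0,1]$ containing both endpoints. Interpolate linearly over the complementary intervals. The resulting family is monotone and uniformly Lipschitz, and $E_\tau$ has mean $5\tau$, so it is continuous in $\tau$.
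\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
Fix a coordinate $l$. The grid $G_r$ splits into $O(r^{1-d})$ arithmetic progressions with difference $R\be_l$. Take one of them, $v_1,\dots,v_k$, and extend it by $v_0,v_{k+1}\in K$. The functions $x_i(\tau):=E_\tau(v_i)$ are continuous and monotone, so the chain rule for Stieltjes integrals gives
\[
\sum_{i=1}^k(2x_i-x_{i-1}-x_{i+1})\,dx_i
=d\Big(\frac12\sum_{i=1}^{k-1}(x_{i+1}-x_i)^2\Big)+(x_1-x_0)\,dx_1+(x_k-x_{k+1})\,dx_k~.
\]
The first term on the right integrates to zero, because $E_0$ and $E_1$ are constant. Each of the other two integrates to at most $10R\cdot5$. Summing over the progressions and over $l$ bounds the quantity in the theorem by $O(r^d\cdot r^{-2}\cdot r^{1-d}\cdot R)=O(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:online}}\label{sec:online}

Let $r_0$ be the largest power of two not exceeding $\frac1{48d}$, and let $r_*$ be the smallest power of two with $\kappa nr_*^{d+2}\geq1$. If $r_*>r_0$ or $\kappa>n$, the claim follows from the trivial bound $\Reg_n\leq2dn$, so we exclude these cases. A \emph{scale} is a power of two $r\in[r_*,r_0]$.

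\paragraph{Cells.}
The \emph{cells} of side $r$ are the dyadic cubes of that side, with boundaries assigned so that they form nested partitions of $[1,2]^d$. We write $Q'$ for the parent of a cell $Q$. If $Q$ has lower corner $c$, its \emph{nodes} are
\[
v_0=c-r\one~,\qquad v_l=v_0+3dr\,\be_l\quad(l=1,\dots,d)~,
\]
and $\Delta_Q$ is their convex hull. The following facts are immediate from these coordinates.
\begin{itemize}
\item Every $p\in Q$ has barycentric coordinates at least $\frac1{3d}$ in $\Delta_Q$, and $p\pm r\be_l\in\Delta_Q$.
\item Every point of $\Delta_Q$ has barycentric coordinates at least $\frac1{6d}$ in $\Delta_{Q'}$.
\item The nodes of $Q$ and $Q'$ lie in $G_r$, and $\Delta_{Q'}$ has $\ell_1$ diameter at most $R$.
\item Every affine function $a$ satisfies $\|\nabla a\|_1\leq r^{-1}\max_{\Delta_Q}|a|$.
\end{itemize}
If $\phi\geq0$ is concave on a simplex $\Delta$, and $q$ has barycentric coordinates at least $\gamma$, then
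\begin{equation}\label{eq:harnack}
\max_\Delta\phi\leq\phi(q)/\gamma~.
\end{equation}
Indeed, for each $q'\in\Delta$ we can write $q=\gamma q'+(1-\gamma)q''$ with $q''\in\Delta$.

\paragraph{Ladders.}
Fix a cell $Q$ at scale $r$. A \emph{state} is a pair $s=(a,b)$ of affine functions, where $a$ takes values in $r^2\Z\cap[0,5]$ at the nodes of $Q$, and $b$ takes values in $4r^2\Z\cap[0,5]$ at the nodes of $Q'$. We order states by comparing these $2d+2$ values coordinatewise. A \emph{step} raises one of the values by one unit, which is $r^2$ or $4r^2$ respectively. A \emph{ladder} is a path of steps $s_0,\dots,s_N$ from the constant pair $(0,0)$ to the constant pair $(5,5)$. All ladders have the same length $N=\frac{25(d+1)}{4r^2}$.

To a state we attach a slope and a slab,
\[
\Lambda(s):=1+r^{-2}\max_{\Delta_Q}|a-b|~,\qquad
T(s):=\{(p,w)\in\Omega:p\in Q,\ |w-a(p)|\leq16dr^2\Lambda(s)\}~.
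\]
We have $1\leq\Lambda(s)\leq N$. A step changes $\Lambda$ by at most $4$, and $\Lambda=1$ at both ends of a ladder.

Write $I_a(p,w):=1\{p\in Q,\ w>a(p)\}$. To a step from $s=(a,b)$ to $s'=(a',b')$ we attach the functions
\[
\psi_{s,s'}:=(\nabla a-\nabla b)(I_a-I_{a'})+(\nabla b'-\nabla b)(I_{a'}-I_{b'})~,\qquad
m_{s,s'}:=\|\psi_{s,s'}\|_1+r1_{T(s)}~.
\]
At the top scale $r_0$ we instead set $\psi_{s,s'}:=\nabla a\,(I_a-I_{a'})$. Note that $\|\nabla a-\nabla b\|_1\leq r\Lambda(s)$, that $\|\nabla b'-\nabla b\|_1\leq4r$, and that $I_{a'}=I_{b'}$ outside $T(s)$. Also $0\leq a'-a\leq r^2$ on $Q$. Hence
\begin{equation}\label{eq:step}
m_{s,s'}\lesssim r\Lambda(s)(I_a-I_{a'})+r1_{T(s)}~,\qquad\int m_{s,s'}\lesssim r^{d+3}\Lambda(s)~.
\end{equation}
These bounds hold at the top scale as well, since $r_0$ depends only on $d$.

For a ladder $s_i=(a_i,b_i)$, let $F_a:=\sum_{i<N}\nabla a_i\,(I_{a_i}-I_{a_{i+1}})$, and define $F_b$ in the same way. For $(p,w)\in Q\times[1,2]$, the value $F_a(p,w)$ is $\nabla a_k$ for the unique $k$ with $a_k(p)<w\leq a_{k+1}(p)$. Since $I_{a_i}=I_{b_i}$ for $i\in\{0,N\}$, summation by parts gives
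\begin{equation}\label{eq:parts}
\sum_{i<N}\psi_{s_i,s_{i+1}}=F_a-F_b~.
\end{equation}
At the top scale the sum equals $F_a$.

\paragraph{The ladders of a demand function.}
Fix $f\in\Fcal$. Consider a cell of side $r\in[r_*,2r_0]$, a node $v$ of it, and a positive multiple of $r^2$ that is at most $5$. Record an event at the first $\tau$ at which $E_\tau(v)$ reaches that multiple. Sort all these finitely many events by $\tau$, breaking ties once and for all.

The events of $Q$ and $Q'$, in this order, form the ladder $s_i^Q=(a_i,b_i)$ of $Q$. Let $\tau_1\leq\dots\leq\tau_N$ be their times, and put $\tau_0=0$ and $\tau_{N+1}=1$. For $\tau\in[\tau_i,\tau_{i+1}]$ we have
\begin{equation}\label{eq:round}
0\leq E_\tau-a_i\leq r^2\text{ at the nodes of }Q~,\qquad
0\leq E_\tau-b_i\leq4r^2\text{ at the nodes of }Q'~.
\end{equation}
Let $\Psi_r$ and $M_r$ be the sums of $\psi$ and of $m$ over all steps of all these ladders at scale $r$, and let $F:=\sum_r\Psi_r$. Below the top scale, the sequence $(b_i)$ of $Q$ coincides, up to repetitions, with the sequence $(a_i)$ of $Q'$. So the sum of (\ref{eq:parts}) over scales telescopes, and on each cell at scale $r_*$ the function $F$ equals that cell's $F_a$.

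\begin{proposition}[Brackets]\label{prop:bracket}
For every $f\in\Fcal$ and every scale $r$,
\[
\Lambda(s_i^Q)\lesssim\frac1r~,\qquad
\sum_Q\sum_{i<N}\Lambda(s_i^Q)\lesssim r^{-(d+2)}~,\qquad
\int M_r\lesssim r~,
\]
where $Q$ ranges over the cells at scale $r$. Moreover, $\|f(z)-F(z)\|_1\lesssim M_{r_*}(z)$ for every $z\in\Omega$.
\end{proposition}

\begin{proof}
Fix $Q$. Let $\tau\in[\tau_i,\tau_{i+1}]$, let $v$ be a node of $Q$ or $Q'$, and let $P\geq E_\tau$ be an affine function touching $E_\tau$ at $v$. The function $P-E_\tau$ is convex and nonnegative, and its values at the $2d$ points $v\pm R\be_l$ sum to $r^2\Lambda^r_\tau(v)$. So it is at most $r^2\Lambda^r_\tau(v)$ on the convex hull of these points, which contains $\Delta_{Q'}$. By (\ref{eq:round}), the affine functions $P-a_i$ and $P-b_i$ both take values in $[0,r^2(\Lambda_\tau^r(v)+4)]$ on $\Delta_Q$. Therefore
\begin{equation}\label{eq:compare}
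\Lambda(s_i)\leq5+\Lambda^r_\tau(v)~,
\end{equation}
which gives the first claim.

Let $\ell(\tau)$ be the sum of $E_\tau(v)/r^2$ over the nodes of $Q$ and of $E_\tau(v)/(4r^2)$ over the nodes of $Q'$. It grows continuously from $0$ to $N$. By (\ref{eq:round}), it lies in $[i,i+2d+2]$ when $\tau\in[\tau_i,\tau_{i+1}]$. If also $\ell(\tau)\in[k,k+1]$, then $|k-i|\leq2d+2$, so (\ref{eq:compare}) gives $\Lambda(s_k)\leq O(1)+\Lambda_\tau^r(v)$ for each of the $2d+2$ nodes $v$. Integrating against $d\ell$ yields
\[
\sum_{k<N}\Lambda(s_k)\lesssim N+r^{-2}\sum_{v}\int_{\tau=0}^1\Lambda^r_\tau(v)\,dE_\tau(v)~.
\]
There are $r^{-d}$ cells, and each point of $G_r$ appears in this sum for $O(1)$ of them. Theorem~\ref{thm:avg} now gives the second claim, and (\ref{eq:step}) gives the third.

For the last claim, let $r=r_*$ and $z=(p,w)$ with $p\in Q$. Take $\tau$ from Lemma~\ref{lem:path}, choose $i$ with $\tau\in[\tau_i,\tau_{i+1}]$, and write $\Lambda=\Lambda(s_i)$. By (\ref{eq:round}), the concave function $E_\tau-b_i$ is nonnegative on $\Delta_{Q'}$. In particular $b_i(p)\leq w<5$, so $i<N$. At a node of $Q$ this function is at most $r^2\Lambda$, so by (\ref{eq:harnack}) it is at most $6dr^2\Lambda$ on all of $\Delta_{Q'}$. Hence
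\begin{equation}\label{eq:flat}
|E_\tau-a_i|\leq7dr^2\Lambda\quad\text{on }\Delta_Q~.
\end{equation}
Combined with the supergradient inequality at the points $p\pm r\be_l$, this gives $\|f(z)-\nabla a_i\|_\infty\leq14dr\Lambda$.

Next, $F(z)=\nabla a_k$ for some $k$ with $|a_k(p)-w|\leq r^2$, so $|a_k(p)-a_i(p)|\leq8dr^2\Lambda$. The function $a_k-a_i$ has constant sign on $\Delta_Q$, so (\ref{eq:harnack}) gives $|a_k-a_i|\lesssim r^2\Lambda$ there. Thus $\|\nabla a_k-\nabla a_i\|_1\lesssim r\Lambda$, and altogether $\|f(z)-F(z)\|_1\lesssim r\Lambda$.

It remains to show that $M_r(z)\geq r\Lambda/8$. There are at least $\Lambda/8$ integers $j\in[i-\Lambda/8,i]$, and they are nonnegative because $\Lambda\leq1+4i$. Each of them satisfies $\Lambda(s_j)\geq\Lambda/2$. By (\ref{eq:flat}),
\[
|w-a_j(p)|\leq7dr^2\Lambda+r^2\Lambda/8\leq16dr^2\Lambda(s_j)~.
\]
So $z\in T(s_j)$ for each such $j$, and each contributes at least $r$ to $M_r(z)$.
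\end{proof}

\paragraph{Sorting steps by slope.}
Fix a cell $Q$ at scale $r$ and a power of two $\lambda\in[1,N]$. A \emph{$\lambda$-block} is a path of $\lceil\lambda/8\rceil$ steps whose initial state has $\Lambda\in[\lambda,2\lambda)$. Every step of such a block starts at a state with $\Lambda\in[\lambda/2,5\lambda/2]$.

A \emph{$\lambda$-word} $\omega$ is a possibly empty sequence of $\lambda$-blocks, each of which starts at or above the final state of the preceding one. Let $|\omega|$ be its number of blocks, and let $\psi_\omega$ and $m_\omega$ be the sums of $\psi$ and $m$ over its steps. On the finite set of $\lambda$-words of $Q$, define the probability distribution
\[
\pi(\omega):=Z_\lambda^{-1}\exp\big(-(4d+4)\lambda|\omega|\big)~,
\]
where $Z_\lambda$ is the normalizing constant.

\begin{proposition}[Words]\label{prop:words}
There is a constant $C_1=C_1(d)$ such that every $\lambda$-word satisfies $\|\psi_\omega\|_1\leq m_\omega\leq C_1r\lambda$ pointwise. The steps of any ladder can be partitioned into words $\omega_\lambda$, one for each $\lambda$, such that
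\[
\sum_\lambda\lambda\log\frac1{\pi(\omega_\lambda)}\lesssim\sum_{i<N}\Lambda(s_i)~.
\]
\end{proposition}

\begin{proof}
Sum the first bound in (\ref{eq:step}) over the steps of $\omega$, at a point $z=(p,w)$ with $p\in Q$. The states of a word are increasing, so $I_a-I_{a'}$ is nonzero at $z$ for at most one step. This step contributes $O(r\lambda)$.

Now consider the steps whose initial state $s=(a,b)$ has $z\in T(s)$. For each of them, both $a(p)$ and $b(p)$ are within $O(r^2\lambda)$ of $w$. Apply (\ref{eq:harnack}) to the differences between the last and the first such state, on $\Delta_Q$ for $a$ and on $\Delta_{Q'}$ for $b$. It shows that their node values differ by $O(r^2\lambda)$. Every step raises some node value by at least $r^2$, so there are $O(\lambda)$ such steps. This proves the first claim.

For the second claim, cut the ladder greedily. At a state $s_i$ with $i<N$, choose $\lambda$ with $\Lambda(s_i)\in[\lambda,2\lambda)$ and cut off the next $\lceil\lambda/8\rceil$ steps. That many steps remain, since $\Lambda(s_N)=1$ implies $N-i\geq\max\{1,(\lambda-1)/4\}$. Let $\omega_\lambda$ consist of the resulting $\lambda$-blocks. Each of them contributes at least $\lambda^2/16$ to $\sum_i\Lambda(s_i)$, so
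\[
\sum_\lambda\lambda^2|\omega_\lambda|\leq16\sum_{i<N}\Lambda(s_i)~.
\]
It remains to bound $Z_\lambda$. Put $k=2d+2$. In a word with $B$ blocks, each of the $k$ coordinates of the blocks' initial states is a nondecreasing sequence of length $B$ over at most $N+1$ values. Given these states, there are at most $k^{\lambda B}\leq e^{k\lambda B}$ choices for the steps. Therefore
\[
Z_\lambda\leq\sum_{B\geq0}\binom{N+B}{B}^ke^{-k\lambda B}
\leq\Big(\sum_{B\geq0}\binom{N+B}{B}e^{-\lambda B}\Big)^k
=(1-e^{-\lambda})^{-k(N+1)}~.
\]
Hence $\sum_\lambda\lambda\log Z_\lambda\lesssim N\sum_\lambda\lambda e^{-\lambda}\lesssim N\leq\sum_{i<N}\Lambda(s_i)$.
\end{proof}

Let $\omega_{Q,\lambda}$ be the words into which the ladders of $f$ are partitioned. By Propositions~\ref{prop:bracket} and~\ref{prop:words}, at every scale $r$,
\begin{equation}\label{eq:code}
\sum_{Q,\lambda}r\lambda\log\frac1{\pi(\omega_{Q,\lambda})}\lesssim r^{-(d+1)}~.
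\end{equation}
The quantity $\frac1{nr}\sum_tM_r(z_t)$ plays the role of the empirical smoothness in \citet{HKK}. We need to bound it for all $f$ at once, because the comparator is chosen in hindsight.

\begin{proposition}[Empirical smoothness]\label{prop:emp}
Against a $\kappa$-smooth adversary, for each scale $r$ there is a random variable $X_r\geq0$ with $\E e^{X_r}\leq2$ such that, for all $f\in\Fcal$,
\[
\sum_{t=1}^nM_r(z_t)\lesssim\kappa nr+X_r~.
\]
\end{proposition}

\begin{proof}
Fix $\lambda$, and choose a $\lambda$-word $\omega_Q$ for each cell at scale $r$. The cells are disjoint, so $\phi:=\sum_Qm_{\omega_Q}/(C_1r\lambda)$ takes values in $[0,1]$. Since $e^\phi\leq1+2\phi$, the conditional expectation of $e^{\phi(z_t)}$ given the past is at most $\exp(2\kappa\int\phi)$. Define
\[
Y_\lambda:=\max_{(\omega_Q)}\Big[\sum_t\phi(z_t)-2\kappa n\int\phi-\sum_Q\log\frac1{\pi(\omega_Q)}\Big]~.
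\]
Bounding the maximum by a sum gives $\E e^{Y_\lambda}\leq\sum_{(\omega_Q)}\prod_Q\pi(\omega_Q)=1$.

Apply the definition of $Y_\lambda$ to the words of $f$. By Proposition~\ref{prop:bracket}, these are empty unless $\lambda\leq C/r$, for some $C=C(d)$. Multiplying by $C_1r\lambda$ and summing over such $\lambda$ gives
\[
\sum_tM_r(z_t)\leq2\kappa n\int M_r+C_1\sum_{Q,\lambda}r\lambda\log\frac1{\pi(\omega_{Q,\lambda})}+C_1\sum_{\lambda\leq C/r}r\lambda\max\{Y_\lambda,0\}~.
\]
The first term is $O(\kappa nr)$ by Proposition~\ref{prop:bracket}. So is the second, by (\ref{eq:code}) and $\kappa nr^{d+2}\geq1$. The weights in the third term sum to $O(1)$. Let $X_r$ be the corresponding weighted average of the variables $\max\{Y_\lambda,0\}$. Jensen's inequality gives $\E e^{X_r}\leq2$.
\end{proof}

\begin{algorithm}[t]
\caption{Learning rational demand}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Horizon $n$, density bound $\kappa$.
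\STATE For each scale $r$, each cell $Q$ at that scale and each $\lambda$, set $\theta_r=(\kappa nr^{d+2})^{-1/2}$, $\eta_{r,\lambda}=\theta_r/(2C_1r\lambda)$, and $W_1(\omega)=\pi(\omega)$ for all $\lambda$-words $\omega$ of $Q$.
\FOR{$t=1,\dots,n$}
\STATE Let $g_t^{Q,\lambda}=\sum_\omega W_t(\omega)\psi_\omega\big/\sum_\omega W_t(\omega)$, with both sums over the $\lambda$-words of $Q$.
\STATE Let $h_t$ be the sum of $g_t^{Q,\lambda}$ over all scales, cells and values of $\lambda$.
\STATE Receive $z_t$, and predict $h_t(z_t)$ clipped to $[0,2]^d$.
\STATE Receive $y_t$, and set $\xi_t=\mathrm{sign}(h_t(z_t)-y_t)\in[-1,1]^d$.
\STATE Update $W_{t+1}(\omega)=W_t(\omega)\exp\big(-\eta_{r,\lambda}\,[\xi_t\cdot\psi_\omega(z_t)+\theta_r\,m_\omega(z_t)]\big)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Regret.}
We now analyze Algorithm~\ref{alg}. Fix $(Q,\lambda)$ at scale $r$, and write $\eta=\eta_{r,\lambda}$ and $x=-\eta\,\xi_t\cdot\psi_\omega(z_t)$. By Proposition~\ref{prop:words},
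\[
|x|\leq\eta\,m_\omega(z_t)\leq\theta_r/2\leq1/2~,
\]
so $x^2\leq\eta\theta_rm_\omega(z_t)$. The update therefore multiplies $W_t(\omega)$ by at most $e^{x-x^2}\leq1+x$. Summing over $\omega$,
\[
\sum_\omega W_{t+1}(\omega)\leq\exp\big(-\eta\,\xi_t\cdot g_t^{Q,\lambda}(z_t)\big)\sum_\omega W_t(\omega)~.
\]
Iterate this inequality, and bound the final sum from below by a single term. For every word $\omega$ we obtain
\[
\sum_t\xi_t\cdot\big(g_t^{Q,\lambda}(z_t)-\psi_\omega(z_t)\big)\leq\frac{2C_1r\lambda}{\theta_r}\log\frac1{\pi(\omega)}+\theta_r\sum_tm_\omega(z_t)~.
\]
Given $f\in\Fcal$, add these bounds over its words $\omega_{Q,\lambda}$ at all scales. The functions $\psi_\omega$ add up to $F$. Using (\ref{eq:code}) and the bracket of Proposition~\ref{prop:bracket},
\begin{equation}\label{eq:regret}
\sum_t\xi_t\cdot(h_t(z_t)-f(z_t))\lesssim\sum_r\Big(\frac{r^{-(d+1)}}{\theta_r}+\theta_r\sum_tM_r(z_t)\Big)+\sum_tM_{r_*}(z_t)~.
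\end{equation}
This holds for every sequence of budgets. Its left-hand side bounds the regret against $f$, because the loss is convex and clipping does not increase it.

Now apply Proposition~\ref{prop:emp}. Both $r^{-(d+1)}/\theta_r$ and $\theta_r\kappa nr$ equal $\sqrt{\kappa nr^{-d}}$, and the sum of this quantity over the scales is dominated by $r=r_*$. Also $\sum_r\theta_r\lesssim1$. Since $r_*\asymp(\kappa n)^{-1/(d+2)}$, we conclude that
\[
\Reg_n\lesssim\sqrt{\kappa nr_*^{-d}}+\kappa nr_*+X\lesssim(\kappa n)^{(d+1)/(d+2)}+X~,
\]
where $X$ is a fixed convex combination of the $X_r$. By Jensen's inequality $\E e^X\leq2$, so $X\leq\log(2/\delta)$ with probability at least $1-\delta$.

\paragraph{Running time.}
The weights are not stored explicitly. For each $(Q,\lambda)$, form a directed acyclic graph with a source, a sink and vertices $(s,j)$. Here $s$ is a state and $0\leq j\leq\lceil\lambda/8\rceil$ is the position within the current block. The graph has three kinds of edges:
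\begin{itemize}
\item An edge $(s,j)\to(s',j+1)$ for each step $s\to s'$ and each $j<\lceil\lambda/8\rceil$.
\item For each $s'$ with $\Lambda(s')\in[\lambda,2\lambda)$, edges into $(s',0)$ from the source and from every $(s,\lceil\lambda/8\rceil)$ with $s\leq s'$.
\item Edges into the sink from the source and from every $(s,\lceil\lambda/8\rceil)$.
\end{itemize}
Words correspond bijectively to source--sink paths. Up to the common factor $Z_\lambda^{-1}$, the weight $W_t(\omega)$ is a product over the edges of the path, and $\psi_\omega(z)$ is a sum over them. So $g_t^{Q,\lambda}(z)$ can be computed at any $z$ by one forward and one backward pass over the graph \citep{TW}. There are $O(r^{-4(d+1)})=O((\kappa n)^4)$ states, while $N$ and the number of pairs $(Q,\lambda)$ are $O(\kappa n)$. As $\kappa\leq n$, the running time is polynomial in $n$, with a degree that does not depend on $d$. \qed

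\subsection{Proofs of Theorems~\ref{thm:batch} and~\ref{thm:uc}}

\begin{proof}[Proof of Theorem~\ref{thm:batch}]
We use the online-to-batch conversion of \citet{CCG}. Run Algorithm~\ref{alg} on the sample, let $\bar h_t$ be $h_t$ clipped to $[0,2]^d$, and return $h=\frac1n\sum_t\bar h_t$. Fix $f^*\in\Fcal$ whose risk is within $\varepsilon/2$ of the infimum. Each $\bar h_t$ depends only on the first $t-1$ examples, and all losses lie in $[0,2d]$. By convexity, Azuma's inequality and Hoeffding's inequality, with probability at least $1-\delta/2$,
\[
L_\Dcal(h)\leq\frac1n\sum_tL_\Dcal(\bar h_t)\leq L_\Dcal(f^*)+\frac{\Reg_n}{n}+O\left(\sqrt{\frac{\log(2/\delta)}n}\right).
\]
By Theorem~\ref{thm:online}, for $n\geq n_0$ the last two terms sum to at most $\varepsilon/2$ with probability at least $1-\delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uc}]
The claim is trivial in the cases excluded in Section~\ref{sec:online}, and also when $\log(2/\delta)>n$. Otherwise, we first pass to a finite class by bracketing, as in \citet[Theorem 2]{HKK}. There are finitely many ways to assign ladders to cells. Let $\Fcal_0\subset\Fcal$ contain one function for each assignment that occurs. If $f$ and $f_0\in\Fcal_0$ have the same ladders, then $\|f-f_0\|_1\lesssim M_{r_*}$ pointwise by Proposition~\ref{prop:bracket}. Hence
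\[
|L_\Dcal(f)-L_S(f)|\leq|L_\Dcal(f_0)-L_S(f_0)|+O\Big(\kappa\int M_{r_*}+\frac1n\sum_tM_{r_*}(z_t)\Big)~.
\]
By Propositions~\ref{prop:bracket} and~\ref{prop:emp}, with probability at least $1-\delta/2$ the last term is $O(\kappa r_*+\log(2/\delta)/n)$ for all $f$. Note that $\kappa r_*\asymp(\kappa^{d+1}/n)^{1/(d+2)}$.

To handle $\Fcal_0$, run Algorithm~\ref{alg} on the budgets $z_t$ with labels $\one+\sigma_t$, where the $\sigma_t$ are independent and uniform on $\{\pm1\}^d$. A prediction $\widehat y\in[0,2]^d$ then has loss $d-\sigma_t\cdot(\widehat y-\one)$, so the learner's expected loss is $d$ in each round. Integrating the tail bound of Theorem~\ref{thm:online} gives
\[
\E\max_{f\in\Fcal_0}\frac1n\sum_t\sigma_t\cdot f(z_t)\lesssim\kappa r_*~.
\]
By Jensen's inequality, the same bound holds for the Rademacher complexity of each coordinate of $\Fcal_0$. The loss is a sum of $d$ bounded, $1$-Lipschitz functions of single coordinates. Symmetrization, the contraction lemma and McDiarmid's inequality \citep{MRT} therefore give
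\[
\max_{f\in\Fcal_0}|L_\Dcal(f)-L_S(f)|\lesssim\kappa r_*+\sqrt{\log(2/\delta)/n}
\]
with probability at least $1-\delta/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

Let $\mu$ be uniform on $\{z\in\Omega:p_1\leq1+1/\kappa\}$. Put $\rho_k(x):=\int_0^x(1+\max\{1-kt,0\})\,dt$ and
\[
\varphi(p):=\frac1{8d}\Big(\rho_\kappa(p_1-1)+\sum_{l=2}^d\rho_1(p_l-1)\Big)~.
\]
On $[1,2]^d$ this function is concave and $C^1$, takes values in $[0,\frac14]$, and has partial derivatives in $[\frac1{8d},\frac1{4d}]$. Where $p_1<1+1/\kappa$, its Hessian is $-D^2/(8d)$, with $D:=\mathrm{diag}(\sqrt\kappa,1,\dots,1)$.

\paragraph{Perturbations.}
Let $\alpha\in(0,\frac12]$. Consider the set of points $(p,u)$ in $[1,1+\frac1\kappa]\times[1,2]^{d-1}\times[1,\frac32]$. Pack it with a grid of boxes whose sides are $\alpha/\kappa$ in $p_1$, $\alpha/\sqrt\kappa$ in the other prices, and $\alpha^2/\kappa$ in $u$. The number of boxes is
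\[
B\asymp\kappa^{(d+1)/2}\alpha^{-(d+2)}~,
\]
and each has volume of order $1/(\kappa B)$. Fix a nonzero smooth function $\chi$ with compact support in $(0,1)^{d+1}$, and let $\chi_k$ be its copy rescaled to box $k$. For $\sigma\in\{0,1\}^B$, $p\in[1,2]^d$ and $u\in\R$, let
\[
E(p,u):=u+\varphi(p)+\frac{\gamma\alpha^2}\kappa\sum_{k=1}^B\sigma_k\chi_k(p,u)~.
\]
In a perturbed box, the last term has price Hessian $\gamma D(\nabla_p^2\chi)D$, price gradient $O(\gamma\alpha)$, and $u$-derivative $O(\gamma)$. For a small enough $\gamma=\gamma(d)>0$, it follows that $E$ is concave in $p$, that $\partial_uE\in[\frac12,\frac32]$, and that $\nabla_pE\in[0,\frac1{2d}]^d$.

Let $u(p,w)$ solve $E(p,u)=w$. Set $f_\sigma(z):=\nabla_pE(p,u(z))$ and $x(z):=(f_\sigma(z),\,w-p\cdot f_\sigma(z))$, which belongs to $\R_+^{d+1}$ for $z\in\Omega$.

\paragraph{Rationality.}
We use the formula of \citet{Afr}. The function $V(p,w):=-e^{-\Gamma u(p,w)}$ is strictly increasing in $w$. For large $\Gamma$ it is also concave in $w$, since $\partial_wu\geq\frac23$ and $\partial_w^2u$ is bounded. Define
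\[
U(x):=\min_{z=(p,w)\in\Omega}\Big[V(z)+\partial_wV(z)\big((p,1)\cdot x-w\big)\Big]~.
\]
This utility is concave and strictly increasing. Fix $z'\in\Omega$ and let $u'=u(z')$. For every $z=(p,w)$, concavity of $E$ gives $(p,1)\cdot x(z')\geq E(p,u')$, and so
\[
V(z')=V(p,E(p,u'))\leq V(z)+\partial_wV(z)\big((p,1)\cdot x(z')-w\big)~.
\]
Hence $U(x(z'))\geq V(z')$. On the other hand, taking $z=z'$ in the minimum shows that $U(x)\leq V(z')$ for every $x$ affordable at $z'$. So $x(z')$ is optimal, and $f_\sigma\in\Fcal$.

\paragraph{Risk.}
Let $A_k$ be the image of box $k$ under $(p,u)\mapsto(p,u+\varphi(p))$. It lies in the support of $\mu$. Since $E$ is increasing in $u$ and unperturbed on the boundary of each box, $A_k$ is also the image of that box under $(p,u)\mapsto(p,E(p,u))$, for every $\sigma$. Thus $f_\sigma$ depends only on $\sigma_k$ on $A_k$, and equals $\nabla\varphi$ outside these sets. On $A_k$, switching $\sigma_k$ changes the first coordinate of $f_\sigma$ by $\gamma\alpha$ times a rescaled copy of $\partial_1\chi$. As $\partial_uE\geq\frac12$, the two versions are at $L_1(\mu)$ distance at least $c_1\alpha/B$ on $A_k$, where $c_1=c_1(d)>0$.

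Draw $\sigma$ uniformly, and suppose that $n\leq B/2$. Condition on the sample and on the learner's output. At least $B/2$ of the sets $A_k$ contain no sample point, and their bits remain independent and uniform. On each of these sets, by the triangle inequality, at least one value of the bit makes the error at least $c_1\alpha/(2B)$. With probability at least $\frac12$ this happens on at least half of them, and then the risk is at least $c_1\alpha/8$. Taking $\alpha=16\varepsilon/c_1$ and fixing a worst $\sigma$ proves the first claim.

For the second claim, choose $\alpha\asymp\min\{1,(\kappa^{(d+1)/2}/n)^{1/(d+2)}\}$ with $\alpha\leq\frac12$ and $B\geq2n$. In each round, the online learner's prediction rule is based on fewer than $n$ examples. Its expected loss, averaged over $\sigma$, is therefore at least $c_1\alpha/16$. The function $f_\sigma$ has zero loss, so $\E\,\Reg_n\gtrsim n\alpha$ for some $\sigma$. \qed

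\begin{thebibliography}{99}

\bibitem[Afriat(1967)]{Afr}
S.~N. Afriat. The construction of utility functions from expenditure data. \emph{International Economic Review}, 8(1), 1967.

\bibitem[Amin et~al.(2015)]{ACDKR}
K.~Amin, R.~Cummings, L.~Dworkin, M.~Kearns, and A.~Roth. Online learning and profit maximization from revealed preferences. In \emph{AAAI}, 2015.

\bibitem[Ashlagi et~al.(2021)]{AGK}
Y.~Ashlagi, L.-A. Gottlieb, and A.~Kontorovich. Functions with average smoothness: structure, algorithms, and learning. In \emph{COLT}, 2021.

\bibitem[Balcan et~al.(2014)]{BDMUV}
M.-F. Balcan, A.~Daniely, R.~Mehta, R.~Urner, and V.~V. Vazirani. Learning economic parameters from revealed preferences. In \emph{WINE}, 2014.

\bibitem[Beigman and Vohra(2006)]{BV}
E.~Beigman and R.~Vohra. Learning from revealed preference. In \emph{EC}, 2006.

\bibitem[Block et~al.(2022)]{BDGR}
A.~Block, Y.~Dagan, N.~Golowich, and A.~Rakhlin. Smoothed online learning is as easy as statistical learning. In \emph{COLT}, 2022.

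\bibitem[Boodaghians and Vetta(2015)]{BoV}
S.~Boodaghians and A.~Vetta. Testing consumer rationality using perfect graphs and oriented discs. In \emph{WINE}, 2015.

\bibitem[Cesa-Bianchi et~al.(2004)]{CCG}
N.~Cesa-Bianchi, A.~Conconi, and C.~Gentile. On the generalization ability of on-line learning algorithms. \emph{IEEE Transactions on Information Theory}, 50(9), 2004.

\bibitem[Cesa-Bianchi et~al.(2007)]{CMS}
N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66, 2007.

\bibitem[Gaillard and Gerchinovitz(2015)]{GG}
P.~Gaillard and S.~Gerchinovitz. A chaining algorithm for online nonparametric regression. In \emph{COLT}, 2015.

\bibitem[Haghtalab et~al.(2020)]{HRS20}
N.~Haghtalab, T.~Roughgarden, and A.~Shetty. Smoothed analysis of online and differentially private learning. In \emph{NeurIPS}, 2020.

\bibitem[Haghtalab et~al.(2021)]{HRS21}
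N.~Haghtalab, T.~Roughgarden, and A.~Shetty. Smoothed analysis with adaptive adversaries. In \emph{FOCS}, 2021.

\bibitem[Hanneke et~al.(2023)]{HKK}
S.~Hanneke, A.~Kontorovich, and G.~Kornowski. Efficient agnostic learning with average smoothness. arXiv:2309.17016, 2023.

\bibitem[Kornowski et~al.(2023)]{KHK}
G.~Kornowski, S.~Hanneke, and A.~Kontorovich. Near-optimal learning with average H\"older smoothness. In \emph{NeurIPS}, 2023.

\bibitem[K\"ubler et~al.(2021)]{KMP}
F.~K\"ubler, R.~Malhotra, and H.~Polemarchakis. Exact inference from finite market data. arXiv:2107.07294, 2021.

\bibitem[Mas-Colell(1978)]{MC}
A.~Mas-Colell. On revealed preference analysis. \emph{Review of Economic Studies}, 45(1), 1978.

\bibitem[McKenzie(1957)]{McK}
L.~McKenzie. Demand theory without a utility index. \emph{Review of Economic Studies}, 24(3), 1957.

\bibitem[Mohri et~al.(2018)]{MRT}
M.~Mohri, A.~Rostamizadeh, and A.~Talwalkar. \emph{Foundations of Machine Learning}. MIT Press, second edition, 2018.

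\bibitem[Rakhlin et~al.(2011)]{RST}
A.~Rakhlin, K.~Sridharan, and A.~Tewari. Online learning: stochastic, constrained, and smoothed adversaries. In \emph{NeurIPS}, 2011.

\bibitem[Samuelson(1938)]{Sam}
P.~A. Samuelson. A note on the pure theory of consumer's behaviour. \emph{Economica}, 5(17), 1938.

\bibitem[Takimoto and Warmuth(2003)]{TW}
E.~Takimoto and M.~K. Warmuth. Path kernels and multiplicative updates. \emph{Journal of Machine Learning Research}, 4, 2003.

\bibitem[Varian(1982)]{Var}
H.~R. Varian. The nonparametric approach to demand analysis. \emph{Econometrica}, 50(4), 1982.

\bibitem[Zadimoghaddam and Roth(2012)]{ZR}
M.~Zadimoghaddam and A.~Roth. Efficiently learning from revealed preference. In \emph{WINE}, 2012.

\end{thebibliography}
\end{document}
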